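Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Time Complexity for Learning OR/AND Boolean Networks

**Abstract:** Zheng and Kwoh proved that the Discrete Function Learning (DFL) algorithm identifies an OR/AND Boolean network with $n$ variables and indegree $k$ in $O(k(N+\log n)n^2)$ time, once the number $N$ of noiseless uniform samples is large enough. Their proof evaluates the mutual information in closed form and differentiates it. We replace this calculation with one observation: when an OR gate outputs 0, all of its inputs are known. A true input therefore gains at least $2^{-k}$ bits at every step of the search, while any other variable gains nothing. The same observation shows that $O(2^k(k+\log n))$ samples suffice, which is optimal up to a constant factor for $k=O(\log n)$.

**Keywords:** Boolean networks; mutual information; greedy search; time complexity; sample size

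## 1. Introduction

A Boolean network (BN) models gene regulation by making the next state of each gene a Boolean function of a few current states [1]. Liang *et al.* [2] and Akutsu *et al.* [3] recovered such networks by enumerating the possible input sets, at a cost that grows like $n^{k+1}$. Akutsu *et al.* [4] analyzed a faster greedy method based on set cover, and Arpe and Reischuk [5] characterized the functions on which it succeeds.

The DFL algorithm is greedy with respect to mutual information (MI). Zheng and Kwoh [6, Theorem 14 and Corollaries 3–5] proved that it learns OR/AND BNs in $O(k(N+\log n)n^2)$ time. We know of no other proof for this algorithm, but close relatives have been studied. Fiat and Pechyony [7] analyzed greedy decision trees for read-once and threshold functions. Brutzkus *et al.* showed that ID3 selects only relevant variables of a conjunction when given exact probabilities [8], and obtained finite-sample results for juntas [9]. Heckel *et al.* [10] proved that every relevant input of a monotonic function has positive MI with the output. Table 1 lists the tools used.

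**Table 1.** Ways of showing that a true input is preferred.

| Reference | Setting | Main tools |
|---|---|---|
| [6] | DFL | closed form of the MI of $p$ inputs, and its derivative in $p$ |
| [8] | ID3 | closed form of the gain, and concavity of entropy |
| [9] | ID3 | covariance estimates, and a strongly concave Lipschitz impurity |
| [10] | one input | Fourier expansion and convexity |
| here | DFL | the entropy of a bit is at most 1 |

Like [6–9], we show that each greedy step adds a true input. The simplification lies in the reason. We measure the uncertainty left in the *candidate input* once the output is known, and no formula for the MI is then needed. That a zero output forces zero inputs is itself an old observation, which underlies the elimination algorithm of Valiant [11] and the simplest decoders in group testing [12].

## 2. Background and Theoretical Foundation

Logarithms have base 2, and $h(q)=-q\log q-(1-q)\log(1-q)$. For a set $U$ of indices, $\mathbf X_U$ denotes $(X_j)_{j\in U}$. A hat marks a quantity computed from sample frequencies.

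### 2.1. OR/AND BNs

**Definition 1.** *An OR/AND BN of indegree at most $k$ has variables $X_1,\dots,X_n$ and rules $X_i'=f_i(X_1,\dots,X_n)$. Each rule is the OR or the AND of between 1 and $k$ distinct variables, any of which may be inverted. These variables are the parents of gene $i$.*

This includes the OR, AND, generalized OR and generalized AND BNs of [6], as well as mixtures of them.

### 2.2. Preliminaries on Entropy

The conditional entropy $H(Z\mid W)=H(Z,W)-H(W)$ is the average over $w$ of the entropy of $Z$ given $W=w$. A bit has entropy at most 1. Its entropy is 1 if it is fair and 0 if it is constant.

The MI is $I(Z;Y)=H(Z)+H(Y)-H(Z,Y)$. Subtracting two instances of this definition gives the *gain* from adding $j\notin U$ to $U$:

$$g_U(j):=I(\mathbf X_{U\cup\{j\}};Y)-I(\mathbf X_U;Y)=H(X_j\mid \mathbf X_U)-H(X_j\mid \mathbf X_U,Y).\tag{1}$$

The same identity holds with hats.

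### 2.3. Problem Definition

States are drawn independently and uniformly from $\{0,1\}^n$. Each state, together with its exact successor, forms a *row*, and the learner receives the first $N$ rows. To *identify* the BN is to output the parent set and the full truth table of every gene. Arithmetic operations have unit cost.

## 3. Methods

The noiseless DFL algorithm [6] treats each output $Y=X_i'$ separately. It starts with $U=\varnothing$ and repeats the following round.

1. For each $j\notin U$, compute the *score* $\hat I(\mathbf X_{U\cup\{j\}};Y)$. As soon as a score equals $\hat H(Y)$, stop and return that set, with the table of its observed values and outputs.
2. If no score equals $\hat H(Y)$, sort the candidates by score and replace $U$ by the best one. Ties may be broken arbitrarily.

Since $\hat I(\mathbf X_W;Y)=\hat H(Y)-\hat H(Y\mid\mathbf X_W)$, no score exceeds $\hat H(Y)$. A set $W$ passes the stopping test exactly when rows that agree on $W$ also agree on $Y$.

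If a preset depth is reached without stopping, the algorithm goes back to try other subsets. We allow any preset depth of at least $k$, and show that this fallback is not reached.

## 4. The Time Complexity for Learning OR/AND BNs

This section states the main results. All proofs are in the Appendix.

Fix a gene, with output $Y$ and parent set $P$. Inverting an input or the output only renames its values. This changes no true or empirical entropy, and it keeps the states uniform. By De Morgan's law we may therefore assume, for one gene at a time, that

$$Y=\bigvee_{j\in P}X_j,\qquad 1\le |P|\le k.$$

### 4.1. The Gain in OR BNs

**Theorem 1.** *For every $U$ and every $j\notin U$, we have $g_U(j)=0$ if $j\notin P$, and $g_U(j)\ge 2^{-k}$ if $j\in P$.*

Informally, $Y$ reveals the whole bit $X_j$ of a parent whenever $Y=0$, and this happens with probability at least $2^{-k}$.

### 4.2. The Complexity Analysis

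The following is the main theorem of [6], together with its three corollaries.

**Theorem 2 (Zheng and Kwoh [6]).** *Consider an OR/AND BN of indegree at most $k$, sampled uniformly and without noise. With probability one, for all sufficiently large $N$, the DFL algorithm identifies the BN in $O(k(N+\log n)n^2)$ time.*

The implied constant is absolute. A probabilistic qualifier is unavoidable, since all $N$ rows may coincide. The preset depth may be $n$, so the theorem also covers the case of unknown indegree in [6, Section 4.3].

## 5. Results on the Sample Size

The statement in [6] attaches the condition $N=\Omega(2^k+k\log n)$ to the words "sufficiently large". This expression comes from a necessary condition in [3]. The proof in [6] lets $N\to\infty$, as Theorem 2 does. The next two results, which are not needed for Theorem 2, show how large $N$ has to be.

**Theorem 3.** *Let $0<\delta<1$. The DFL algorithm identifies the BN of Theorem 2 within the stated time, with probability at least $1-\delta$, whenever*

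$$N\ \ge\ 2^{k+3}\left(k+\log\frac{3n^2}{\delta}\right).\tag{2}$$

**Theorem 4.** *If an algorithm identifies every OR BN of indegree $k$ from $N$ rows with probability at least $1/2$, then*

$$N\ \ge\ 2^{k-1}\,\frac{k\log(n/k)-2}{k+2}.\tag{3}$$

For fixed $\delta$ and $k=O(\log n)$, both bounds have order $2^k\log n$. When $n=2^k$, bound (3) has order $n\log n$, whereas $2^k+k\log n=O(n)$. Hence no constant multiple of $2^k+k\log n$ rows suffices in general, for any algorithm. The condition in [6] can only be read as a necessary one.

## 6. Discussion

### 6.1. Comparison with Earlier Proofs

Theorem 1 replaces Theorems 8 and 11–13 of [6], including the truth-table counts, the closed forms and the derivative. It holds for every $U$, so the layers of the search need no separate treatment. A conditional entropy of the input already appears in Equation (28) of [6], where it serves to dismiss non-parents. Our step is to use this form for the parents too.

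Conditions (a) and (b) in the proof of Theorem 2 parallel those for decision trees in [9, Lemma 1]. Theorem 3 uses the classical Chernoff bounds [13], which we prove inline. Single-column information tests have related guarantees in group testing, going back to Malyutov and Mateev (see [14]). Theorem 4 is the standard Fano argument of that subject [15].

### 6.2. Other Distributions and Functions

Section 6.2 of [6] suggests that uniformity is unnecessary. For independent inputs, this follows from (1) and the observation in [10, Theorem 6]. Call a function *monotonic* if, in each variable, it is either nondecreasing or nonincreasing.

**Corollary 1.** *Theorem 2 holds for independent inputs with $0<\Pr(X_j=1)<1$, and for all nonconstant monotonic rules that depend on at most $k$ variables.*

## 7. Conclusions

The time bound for the DFL algorithm on OR/AND BNs follows from identity (1), the fact that a zero output reveals every parent, and the law of large numbers. Replacing that law with a tail bound gives the optimal order of sample size for $k=O(\log n)$.

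## Appendix

### Proofs of the Theorems

**Theorem 1.** *For $j\notin U$, the gain $g_U(j)$ is 0 if $j\notin P$, and at least $2^{-k}$ if $j\in P$.*

**Proof.** The bit $X_j$ is fair and independent of $\mathbf X_U$, so (1) reads

$$g_U(j)=1-H(X_j\mid\mathbf X_U,Y).$$

If $j\notin P$, then $X_j$ is independent of the pair $(\mathbf X_U,Y)$, and the last entropy is 1. If $j\in P$, then $Y=0$ forces $X_j=0$, so the last entropy is at most $\Pr(Y=1)\le 1-2^{-k}$. $\square$

**Theorem 2.** *With probability one, for all large $N$, the DFL algorithm identifies the BN in $O(k(N+\log n)n^2)$ time.*

**Proof.** By the strong law of large numbers and the continuity of entropy, the finitely many frequencies and empirical gains converge almost surely to their true values. By Theorem 1, for all large $N$ every gene then satisfies:

- **(a)** all $2^{|P|}$ values of $\mathbf X_P$ occur in the sample;
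- **(b)** $\hat g_U(j)>\hat g_U(l)$ whenever $U\subsetneq P$, $j\in P\setminus U$ and $l\notin P$.

Every round, including one that stops, selects a candidate of maximum score. By (b), a round begun at $U\subsetneq P$ therefore adds a parent. The set $P$ passes the stopping test. No proper subset does, by (a) and because $Y$ depends on each parent. So the algorithm returns $P$ in round $|P|$, and by (a) its truth table is complete.

For the time bound, store with each row the integer that encodes its values on $U$, and update it once per round. A score then takes one pass over the rows and $2^{|U|+2}$ counters, which is at most $2N$ by (a). A round thus costs $O(nN)$ for the scores and $O(n\log n)$ for the sort. There are at most $k$ rounds for each of the $n$ genes. $\square$

This completes the proof of the main theorem. The remaining proofs concern the supplements in Sections 5 and 6.

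**Theorem 3.** *Under (2), the conclusion of Theorem 2 holds with probability at least $1-\delta$.*

**Proof.** It suffices to establish (a) and (b). Put $t=N/2^{k+3}$. For a set $R$ of rows, let $D_j(R)=|R|(1-h(q))$, where $q$ is the fraction of those rows with $X_j=1$. Put $D_j(\varnothing)=0$. Note that $D_j\ge0$.

Let $U\subsetneq P$. Split the set $S_U$ of rows with $\mathbf X_U=\mathbf 0$ into the set $A$ of rows with $Y=0$ and the remainder $B_U$. Outside $S_U$ we have $Y=1$, so those rows contribute equally to the two conditional entropies in (1). Hence

$$N\hat g_U(j)=D_j(A)+D_j(B_U)-D_j(S_U).\tag{4}$$

Suppose that the following hold for all $U\subsetneq P$:

1. each value of $\mathbf X_P$ occurs more than $3t$ times;
2. $D_l(A)<t$ and $D_l(B_U)<t$ for all $l\notin P$;
3. $D_j(S_U)<t$ for all $j\in P\setminus U$.

Item 1 gives (a). A parent $j$ is constant on $A$, so $D_j(A)=|A|>3t$. Thus (4) is greater than $2t$ for a parent and less than $2t$ for a non-parent, which gives (b). It remains to bound the probability that one of these inequalities fails.

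Each count $M$ in item 1 is binomial with success probability at least $2^{-k}$. By Markov's inequality,

$$\Pr(M\le3t)\le 2^{3t}\,\mathbb E\,2^{-M}\le 2^{3t}(1-2^{-k-1})^N\le2^{-t}.$$

In items 2 and 3, the row set is determined by input columns other than the one being tested. Given those columns, the tested entries form a uniform binary string of some fixed length $m$. Consider the strings with $D\ge t$ and at most $m/2$ ones. If there are any, let $qm$ be their largest number of ones. Under independent tosses of a coin that shows 1 with probability $q\le1/2$, each of these strings has probability at least

$$q^{qm}(1-q)^{(1-q)m}=2^{-mh(q)}\ge2^{t-m}.$$

So there are at most $2^{m-t}$ of them. By the symmetry between 0 and 1, $\Pr(D\ge t)\le2^{1-t}$.

For each gene there are at most $2^k$ counts, and each of the $n$ columns is tested on at most $2^k$ row sets. By (2), the total failure probability is at most

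$$n\left(2^k\,2^{-t}+n\,2^k\,2^{1-t}\right)\le3n^2\,2^{k-t}\le\delta.\qquad\square$$

**Theorem 4.** *Identifying every OR BN of indegree $k$ with probability at least $1/2$ requires (3).*

**Proof.** Choose $P$ uniformly among the $k$-subsets, and give every gene the rule $\bigvee_{j\in P}X_j$. The input states are independent of $P$. Each successor state repeats a single bit of entropy $h(2^{-k})$. Since $h(p)\le p\log(e/p)$, the sample $T$ satisfies

$$I(P;T)\le Nh(2^{-k})\le N(k+2)2^{-k}.$$

Fano's inequality [16] states that if a variable with $L$ possible values can be guessed from $T$ with error probability at most $\varepsilon$, then its entropy given $T$ is at most $1+\varepsilon\log L$. With $\varepsilon=1/2$, this gives

$$I(P;T)\ge\tfrac12\log\binom nk-1\ge\tfrac k2\log\frac nk-1.$$

Comparing the two bounds yields (3). $\square$

**Corollary 1.** *Theorem 2 extends to independent nonconstant inputs and to nonconstant monotonic rules.*

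**Proof.** Let $P$ be the set of variables on which the rule $f$ depends. By (1) and independence, a non-parent has gain 0. Conditioning does not increase entropy, so a parent $j$ has gain at least $H(X_j)-H(X_j\mid Y)=I(X_j;Y)$.

The difference $\Pr(Y=1\mid X_j=1)-\Pr(Y=1\mid X_j=0)$ is an average, with positive weights, of the changes in $f$ when $X_j$ goes from 0 to 1. These changes have a common sign and are not all zero. So $X_j$ and $Y$ are dependent, and $I(X_j;Y)>0$. The proof of Theorem 2 now applies unchanged. $\square$
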